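\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cP{\mathcal{P}}
\def\cI{\mathcal{I}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Minimax Limits for Locating a Change-point in Mean of Linear Processes with $m$-dependent Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how accurately one change-point in the mean can be located from $N$ observations of a linear process with stationary $m$-dependent innovations. The dimension is fixed, the change lies away from the ends of the sample, the innovations have variance at most one in every direction, and the coefficients obey fixed summability bounds. If the long-run variance is at most $\sigma^2\le m\le N$ and the jump has size at least $\delta$, where $\delta\le1$, the minimax error in probability has order
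\[
\min\Big\{N,\ \frac{\sigma^2}{\delta^2}+\frac{\sigma^{1/2}m^{3/4}}{\delta}+\frac{m^{3/2}}{\delta\sqrt N}\Big\},
\]
whenever this quantity is at least one. For fixed positive $\sigma,\delta$ and $m\le N^{2/3}$, the order is $m^{3/4}$, while the CUSUM estimator can have an error of order $m$. When the middle term diverges and dominates, with $m\to\infty$, $\delta\to0$ and $\sigma^2=o(m)$, we find the exact minimax constant. Finally, for noise that is itself $m$-dependent with $m\le N/\log N$, we give an algorithm that attains the rate without knowing $m$, the jump or the long-run covariance matrix, which may be singular.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Once a structural break has been detected in a time series, the next question is when it happened. For a break in the mean, the usual answer is that the date can be found with an error of the order of the long-run variance divided by the squared jump. In this answer, serial dependence enters through one number only. Consider, however, a series from which a long moving average has been subtracted. Its long-run variance is zero, yet it may make long excursions that resemble a break. It is not clear whether such noise makes a break easy or hard to date.

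We study the question in the model of \cite{samanta}. We observe $d$-dimensional data
\begin{equation}\label{model}
Y_t=\mu+\Delta\,\one\{t>T^*\}+X_t,\qquad X_t=\sum_{k\ge0}C_k\,\xi(t-k),\qquad 1\le t\le N,
\end{equation}
where $\mu$, $\Delta$ and the change-point $T^*$ are unknown. We take the innovations to be strictly stationary and $m$-dependent, so that $\{\xi(t):t\le0\}$ is independent of $\{\xi(t):t>m\}$. The long-run covariance matrix is
\[
\Sigma=\sum_{j\in\Z}\Cov(X_0,X_j).
\]
Theorem 3.2 of \cite{samanta} concerns the consistency of the CUSUM estimator of $T^*/N$ for a fixed process and a fixed jump, and gives no rate. The simulations there show errors that grow with $m$, and the discussion suggests keeping $m$ small compared with $N^{1/4}$. That paper also names a singular $\Sigma$ as a limitation. We ask how far any estimator can improve on this, as a function of $N$, $m$, the jump and the long-run variance together.

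Normalize the innovations and coefficients as in Definition \ref{def:class}, keep $T^*$ away from the ends of the sample, and let $\Sigma\preceq\sigma^2I_d$ and $\|\Delta\|\ge\delta$. Put
\begin{equation}\label{rate}
R_1=\frac{\sigma^2}{\delta^2},\qquad R_2=\frac{\sigma^{1/2}m^{3/4}}{\delta},\qquad R_3=\frac{m^{3/2}}{\delta\sqrt N},\qquad R=\min\{N,\,R_1+R_2+R_3\}.
\end{equation}
We prove that $R$ is the minimax order of the error when $\sigma^2\le m\le N$, $\delta\le1$ and $R\ge1$. The usual answer is $R_1$. The main new feature is $R_2$: even with a fixed jump, bounded variance and a fixed positive bound on the long-run variance, an error of order $m^{3/4}$ is unavoidable. The lower bound uses only a sum of two finite moving averages, one Gaussian and one Poisson. It therefore applies already to the simulation model (4.1) of \cite{samanta}.

There is a large literature on this estimation problem. For a fixed linear process with positive long-run variance, \cite{bai} and \cite{antoch} obtain limit laws on the scale $R_1$. Rates under more general dependence are given by \cite{lavielle}, \cite{benhariz} and, recently, \cite{luo}. For independent noise, optimality of $R_1$ is shown in \cite{wang} and \cite{verzelen}. Indirect observations in Gaussian noise are treated by \cite{gtz}. When $X$ is differenced white noise, the partial sums follow a broken-line regression, and $R_3$ reduces to the classical rate of \cite{hinkley} and \cite{feder}. Growing $m$ with bounded moments and bounded long-run variance is the setting of the central limit theorem of \cite{berk}. To our knowledge, the minimax error of change-point estimation in that setting was not known, nor were the term $R_2$ and its constant.

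Section \ref{sec:pre} collects the preliminaries. Section \ref{sec:theory} proves the lower bound, the matching upper bound and the exact constant. Section \ref{sec:alg} gives an adaptive algorithm for $m$-dependent noise. In Section \ref{sec:app}, we use the results to assess the CUSUM estimator.

\section{Preliminaries}\label{sec:pre}

We fix $d\ge1$, $\kappa\in(0,1/4]$ and $M\ge0$, and take $N\ge8/\kappa$. The letters $c,C$ denote positive constants that depend only on $d,\kappa,M$, unless a subscript shows a further dependence. Except in Section \ref{sec:alg}, we assume
\begin{equation}\label{range}
1\le m\le N,\qquad 0\le\sigma^2\le m,\qquad 0<\delta\le1 .
\end{equation}
We write $q=\lceil m/2\rceil$ and $\gamma^2=m(m+1)(m+2)/12$.

\begin{definition}\label{def:class}
The class $\cP(m,\sigma)$ consists of the processes $X$ in \eqref{model} whose innovations are centered, strictly stationary and $m$-dependent, and which satisfy
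\[
\Cov(\xi(0))\preceq I_d,\qquad \sum_k\|C_k\|\le1,\qquad \sum_kk\|C_k\|\le M,\qquad \Sigma\preceq\sigma^2I_d .
\]
Here $\|C_k\|$ is the operator norm. We write $\sup_\Theta$ for the supremum over $X\in\cP(m,\sigma)$, $\mu\in\R^d$, $\|\Delta\|\ge\delta$ and integers $T^*\in[\kappa N,(1-\kappa)N]$.
\end{definition}

The first two conditions already imply $\Sigma\preceq(m+1)I_d$, so little is excluded by $\sigma^2\le m$.

For a function $g$ on $[-\pi,\pi]$, let $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g$. We normalize a scalar spectral density $f$ so that the variance is $\langle f\rangle$ and the long-run variance is $f(0)$. For a finitely supported sequence $a$, we write $\|a\|$ for its $\ell^2$ norm, $\hat a(\lambda)=\sum_ta_te^{it\lambda}$ and $(\nabla a)_t=a_t-a_{t-1}$.

\begin{proposition}[Fej\'er--Riesz; see \citealp{bd}]\label{prop:fr}
An even nonnegative trigonometric polynomial $f$ of degree at most $m$ can be written as $f=|\theta|^2$, where $\theta(\lambda)=\sum_j\theta_je^{ij\lambda}$, the index $j$ runs over $-m/2,-m/2+1,\ldots,m/2$, and the $\theta_j$ are real with $\sum_j\theta_j^2=\langle f\rangle$.
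\end{proposition}

In particular, $f\le(m+1)\langle f\rangle$. Note also that $\sum_jj^2=\gamma^2$.

\begin{proposition}[Cameron--Martin; see \citealp{bogachev}]\label{prop:cm}
Let $G$ be a centered stationary Gaussian sequence with spectral density $f>0$ a.e. Let $h$ be finitely supported, with $\cI(h):=\langle|\hat h|^2/f\rangle<\infty$. There is a statistic $W$, distributed as $\mathcal N(0,\cI(h))$ under the law of $G$, such that for every $u\in\R$ the law of $G+uh$ has density $\exp\{uW-u^2\cI(h)/2\}$ with respect to that of $G$.
\end{proposition}

The \emph{overlap} of two laws is the integral of the minimum of their densities. For $G$ and $G+h$ it equals $2\Phi(-\cI(h)^{1/2}/2)$, and it can only increase when some coordinates are discarded.

\begin{proposition}[Maximal ergodic inequality; see \citealp{krengel}]\label{prop:max}
If $\{V_s\}_{s\in\Z}$ is stationary and nonnegative, then for $x>0$,
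\[
\P\Big(\sup_{J\ni0}\frac1{|J|}\sum_{s\in J}V_s\ge x\Big)\le\frac{2\,\E V_0}{x},
\]
where $J$ runs over finite intervals of integers.
\end{proposition}

\begin{proposition}[\citealp{vdvw}, Theorems 2.6.4 and 2.14.1]\label{prop:vc}
Let $P_n$ be the empirical measure of $n$ independent observations from a law $P$ on $\R^d$. Then $\E\sup_D|P_n(D)-P(D)|^4\le C/n^2$, where $D$ runs over the sets $\{y:|\ell(y)|>x\}$ with $\ell$ affine and $x>0$.
\end{proposition}

We shall use the triangular kernel, its smoothed step and two Fourier transforms:
\[
K_n(t)=\frac{(n-|t|)_+}{n^2},\quad H_n(t)=\sum_{u<t}K_n(u),\quad F_n(\lambda)=\hat K_n(\lambda)=\frac{\sin^2(n\lambda/2)}{n^2\sin^2(\lambda/2)},\quad D_n(\lambda)=\sum_{j=0}^{n-1}e^{ij\lambda}.
\]
The function $H_n$ is nondecreasing, equals $0$ for $t\le1-n$ and $1$ for $t\ge n$, and satisfies $H_n(1-t)=1-H_n(t)$. We have $\|K_n\|^2\le1/n$, $\|\nabla K_n\|^2=2/n^3$, $|D_n|\le n$ and $\langle|D_n|^2\rangle=n$. The polynomial $F_n$ has degree $n-1$, with $0\le F_n\le1$ and $\langle F_n\rangle=1/n$. Moreover,
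\begin{equation}\label{fejer}
F_n(\lambda)\ge4/\pi^2\quad(|\lambda|\le\pi/n),\qquad 1-F_n(\lambda)\ge c\min\{1,n^2\lambda^2\}\quad(n\ge2,\ |\lambda|\le\pi).
\end{equation}

\section{Theoretical results}\label{sec:theory}

In this section, we first construct the noise that gives the lower bounds. A step is the sum of a smooth ramp and a sawtooth of total area zero. We hide the sawtooth among many copies of itself, placed at Poisson times. These copies add nothing to the long-run variance. A Gaussian component then has to hide only the position of the ramp.

For the lower bounds it suffices to take $d=1$, since the other coordinates can carry independent copies of the noise and no jump.

\begin{lemma}\label{lem:hide}
Let $1\le b\le q$ be an integer and $w(t)=\one\{t>0\}-H_b(t)$. Let $e=\{e_s\}_{s\in\Z}$ be independent Poisson variables with mean $\rho>0$. Let $G$ be an independent centered stationary Gaussian sequence whose spectral density $f$ is a trigonometric polynomial of degree at most $m$. Suppose that
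\begin{equation}\label{budget}
f(0)\le\sigma^2,\qquad \langle f\rangle+\delta^2\rho b/2\le1 .
\end{equation}
Then $X_t=G_t+\delta\sum_se_sw(t-s)$ belongs to $\cP(m,\sigma)$. For $\mu=0$ and $\Delta=\delta$, the data are a function, not depending on $T^*$, of
\[
e'_s=e_s+\one\{s=T^*\}\quad(s\in\Z),\qquad Z_t=\delta H_b(t-T^*)+G_t\quad(1\le t\le N).
\]
If $T^*$ is uniform on a finite set $\Lambda$ and independent of $(e,G)$, then for every measurable $\psi\ge0$,
\begin{equation}\label{mecke}
\E\,\psi(e',G,T^*)=\E\sum_{s\in\Lambda}\frac{e_s}{\rho|\Lambda|}\,\psi(e,G,s).
\end{equation}
\end{lemma}

\begin{proof}
The sequence $w$ vanishes outside $[2-b,b-1]$, and satisfies $|w|\le1/2$ and $w(1-t)=-w(t)$. Hence $\sum_tw(t)=0$ and $\|w\|^2\le b/2$. The Poisson moving average is therefore centered and $m$-dependent, with variance at most $\delta^2\rho b/2$ and long-run variance zero. The sequence $G$ is also $m$-dependent. Thus $X\in\cP(m,\sigma)$, with $\xi=X$ and $C_0=1$.

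Since $\one\{t>T^*\}=w(t-T^*)+H_b(t-T^*)$, we have $Y_t=Z_t+\delta\sum_se_s'w(t-s)$. Finally, $\P(e_s+1=k)=(k/\rho)\P(e_s=k)$ for all $k\ge0$. This gives \eqref{mecke}, which is a case of Mecke's identity \citep{last}.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume \eqref{range} and $R\ge1$. There is an absolute constant $c>0$ such that every estimator $\hat T$ satisfies
\[
\sup_\Theta\P\big(|\hat T-T^*|\ge R/16\big)\ge c .
\]
This holds even if $\mu$, $\Delta$ and the law of the noise are known.
\end{theorem}

\begin{proof}
Let $r=\lceil R/8\rceil$, $b=\min\{r,q\}$, $\rho=1/r$ and
\[
f=\tfrac18\big[\sigma^2F_q+(1-F_{q+1})(qF_q+bF_b)\big].
\]
This polynomial has degree at most $2q-1\le m$. Also $f(0)=\sigma^2/8$, $\langle f\rangle\le(\sigma^2/q+2)/8\le1/2$ and $\delta^2\rho b\le1$. So Lemma \ref{lem:hide} applies. By \eqref{fejer},
\begin{equation}\label{flow}
f(\lambda)\ge c(\sigma^2+m^3\lambda^2)\quad(|\lambda|\le\pi/m),\qquad f(\lambda)\ge c\,bF_b(\lambda)\quad(\pi/m<|\lambda|\le\pi).
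\end{equation}

Put $t_0=\lceil N/4\rceil$ and consider the integer intervals $\Lambda_0=(t_0,t_0+r]$ and $\Lambda_1=(t_0+2r,t_0+3r]$. Both lie in $[N/4,3N/4]$, because $R\le N$ and $N\ge32$. Let $Q_s$ be the law of $(Z_1,\ldots,Z_N)$ when $T^*=s$. We first show that $Q_{s_0}$ and $Q_{s_1}$ have overlap at least $c$ for all $s_0\in\Lambda_0$ and $s_1\in\Lambda_1$.

Let $u=s_1-s_0$, so that $u\le3r\le4R$. The difference of the means is
\[
h=\delta\{H_b(\cdot-s_0)-H_b(\cdot-s_1)\},\qquad |\hat h|=\delta F_b|D_u| .
\]
The sequence $g=h-h(\cdot-2N)$ agrees with $h$ on $\{1,\ldots,N\}$, and
\[
|\hat g(\lambda)|\le2\delta F_b(\lambda)|D_u(\lambda)|\min\{1,N|\lambda|\}.
\]
By Proposition \ref{prop:cm}, it is enough to bound $\cI(g)$. By \eqref{flow}, the frequencies $|\lambda|\le\pi/m$ contribute at most
\begin{align*}
C\delta^2\int_{-\pi}^{\pi}\frac{|D_u(\lambda)|^2\min\{1,N^2\lambda^2\}}{\sigma^2+m^3\lambda^2}\,d\lambda
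&\le C\delta^2\min\Big\{\frac u{\sigma^2},\ \frac{u^2}{\sigma m^{3/2}},\ \frac{u^2N}{m^3}\Big\}\\
&=C\min\Big\{\frac u{R_1},\ \frac{u^2}{R_2^2},\ \frac{u^2}{R_3^2}\Big\}.
\end{align*}
The first bound uses $\langle|D_u|^2\rangle=u$. The other two use $|D_u|\le u$, and for the third we drop $\sigma^2$ from the denominator. The minimum is bounded, since $u\le12\max_iR_i$.

The remaining frequencies contribute at most $C\delta^2\langle F_b|D_u|^2\rangle/b\le C\delta^2u/b$. If $b=r$, this is bounded because $u\le3r$. If $b=q$, it is bounded because \eqref{range} gives $R\le3m/\delta^2$. This proves the claim about the overlap.

Now let $T^*$ be uniform on $\Lambda_i$, and let $P_i$ be the resulting law of $(e',Z)$. Write $\Pi$ for the law of $e$. Since $\rho|\Lambda_i|=1$, identity \eqref{mecke} gives
\[
P_i(de,dz)=\Pi(de)\sum_{s\in\Lambda_i}e_s\,Q_s(dz).
\]
With $\Pi$-probability $\exp(-2)$, the sequence $e$ has exactly one point in each of $\Lambda_0$ and $\Lambda_1$. Hence $P_0$ and $P_1$ have overlap at least $c\exp(-2)$. The two intervals are more than $r$ apart. So, under one of the two priors, $|\hat T-T^*|\ge r/2\ge R/16$ with probability at least half this overlap.
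\end{proof}

\begin{remark}
The averaging over $T^*$ is needed: a comparison of two given locations cannot prove Theorem \ref{thm:lower}. For $r\le\kappa N$, consider
\[
\sum_{j=1}^r\frac{Y_{k+j}-Y_{k+1-j}}{j-1/2}.
\]
Its mean has norm at least $\delta\log r$ if $T^*=k$, and is zero if $T^*=k+r$. Its covariance is bounded throughout $\cP(m,\sigma)$, because $\Cov(X_0)\preceq I_d$ and the sums $\sum_{j\le r}\sin((j-\frac12)\lambda)/(j-\frac12)$ are uniformly bounded. So for fixed $\delta$, two given locations at distance $r\to\infty$ can always be told apart.
\end{remark}

We turn to the upper bound. The next lemma shows that smooth weights reduce the effect of $m$. The use of smooth weights to recover a local sum is familiar from the rigidity of point processes \citep{ghosh}.

\begin{lemma}\label{lem:var}
For any $m\ge1$, $\sigma\ge0$, $X\in\cP(m,\sigma)$, unit vector $v$ and finitely supported real sequence $a$,
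\[
\Big\|\sum_ta_tv^TX_t\Big\|_{L^2}\le\big(\sigma^2\|a\|^2+\gamma^2\|\nabla a\|^2\big)^{1/2}+Cm^{1/2}\|\nabla a\|+C\min\big\{m^{3/2}\|\nabla a\|,\ m^{5/2}\|\nabla^2a\|\big\}.
\]
\end{lemma}

\begin{proof}
As in \cite{ps}, we compare $X_t$ with $\bar C\xi(t)$, where $\bar C=\sum_kC_k$. We have
\[
\sum_ta_tv^T(X_t-\bar C\xi(t))=\sum_k\sum_t(a_{t+k}-a_t)\,v^TC_k\xi(t).
\]
The spectral density of $v^TC_k\xi$ is at most $(m+1)\|C_k\|^2$, and $\|a_{\cdot+k}-a\|\le k\|\nabla a\|$. So this sum has $L^2$ norm at most $M(m+1)^{1/2}\|\nabla a\|$.

The sequence $v^T\bar C\xi$ is $m$-dependent, with variance at most one and long-run variance $v^T\Sigma v$. Write its spectral density as $|\theta|^2$ by Proposition \ref{prop:fr}, so that $|\theta(0)|\le\sigma$. Put $z=|1-e^{i\lambda}|$. Since $2j$ is an integer, $|\sin j\lambda|\le|j|z$. Also $|1-\cos j\lambda|\le C\min\{mz,m^2z^2\}$ for $|\lambda|\le\pi$. The Cauchy--Schwarz inequality gives
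\[
|\operatorname{Im}\theta(\lambda)|\le\gamma z,\qquad |\operatorname{Re}\theta(\lambda)-\theta(0)|\le C\min\{m^{3/2}z,\ m^{5/2}z^2\}.
\]
Hence $|\theta|\le(\sigma^2+\gamma^2z^2)^{1/2}+C\min\{m^{3/2}z,m^{5/2}z^2\}$. Multiply by $|\hat a|$, and apply Minkowski's inequality and Parseval's identity.
\end{proof}

Write $\bar Y_L(s)=\sum_uK_L(u)Y_{s+u}$, and define $\bar X_L(s)$ in the same way. Then, by Lemma \ref{lem:var},
\begin{equation}\label{smooth}
\bar Y_L(s)=\mu+\Delta H_L(s-T^*)+\bar X_L(s),\qquad \E\|\bar X_L(s)\|^2\le C\omega_L^2,\qquad \omega_L:=\frac{\sigma}{\sqrt L}+\Big(\frac mL\Big)^{3/2}.
\end{equation}
With $L_0=\lfloor\kappa N/4\rfloor$, we estimate the means by
\begin{equation}\label{means}
\hat\mu=\bar Y_{L_0}(L_0),\qquad \hat\Delta=\bar Y_{L_0}(N-L_0+1)-\hat\mu .
\end{equation}
Both have root mean square error at most $C\omega_{L_0}$.

\begin{theorem}\label{thm:upper}
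Assume \eqref{range}. For every $A\ge1$ there is an integer-valued estimator $\hat T$, depending on $A,m,\sigma,\delta,\kappa$, such that
\[
\sup_\Theta\P\big(|\hat T-T^*|>AR\big)\le CA^{-1/2}.
\]
\end{theorem}

\begin{proof}
We may assume $AR<N$, so that $R=R_1+R_2+R_3$. For an integer $1\le L\le L_0$, let $\hat T$ minimize
\[
\sum_{s=L}^{N-L+1}\big\|\bar Y_L(s)-\hat\mu-\hat\Delta H_L(s-k)\big\|
\]
over the integers $k\in[\kappa N,(1-\kappa)N]$. Put $u=|\hat T-T^*|$. The ramps centered at $\hat T$ and $T^*$ agree outside the interval $J=(\min\{\hat T,T^*\}-L,\ \max\{\hat T,T^*\}+L]$, and
\begin{equation}\label{J}
T^*\in J,\qquad |J|=u+2L,\qquad \sum_{s\in J}|H_L(s-\hat T)-H_L(s-T^*)|=u .
\end{equation}
Let
\[
W=\|\hat\mu-\mu\|+\|\hat\Delta-\Delta\|+\sup_{J'\ni T^*}\frac1{|J'|}\sum_{s\in J'}\|\bar X_L(s)\|,
\]
where $J'$ runs over finite intervals. By Proposition \ref{prop:max} and $\omega_{L_0}\le\omega_L$, we have $\P(W>x)\le C\omega_L/x$.

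The residual norms for $k=T^*$ sum to at most $|J|W$ on $J$, and by minimality the same holds for $k=\hat T$. The triangle inequality and \eqref{J} give $\|\hat\Delta\|u\le2(u+2L)W$. If $W\le\delta/6$, then $\|\hat\Delta\|\ge5\delta/6$, and so $u\le8LW/\delta$. Therefore
\begin{equation}\label{tail}
\P(u>AR)\le\frac{C\omega_L}{\delta}\Big(1+\frac L{AR}\Big).
\end{equation}
Take $L=\min\{L_0,\lceil\max(m^{3/2}/\sigma,AR)\rceil\}$, with $L=L_0$ if $\sigma=0$. Then $L\ge cAR$. Since $m^{3/2}/\sigma\ge1$ and $\sigma\le\delta\sqrt R$,
\begin{equation}\label{Lomega}
L\omega_L=\sigma\sqrt L+\frac{m^{3/2}}{\sqrt L}\le C\Big(\sigma^{1/2}m^{3/4}+\sigma\sqrt{AR}+\frac{m^{3/2}}{\sqrt N}\Big)\le C\sqrt A\,\delta R .
\end{equation}
Substituting in \eqref{tail} completes the proof.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{samanta} also allows nonlinear processes $X_t=g(\xi(t),\xi(t-1),\ldots)$. Suppose that $\xi$ is stationary and $m$-dependent, $X$ is centered, $\Cov(X_0)\preceq I_d$, $\Sigma\preceq\sigma^2I_d$, and $\sum_{l\ge1}\nu(l)\le M$, where $\nu(l)=\|X_0-\E[X_0\mid\xi(0),\ldots,\xi(-l)]\|_{L^2}$. Then Theorem \ref{thm:upper} holds for this class with $R+1/\delta$ in place of $R$. In particular, $R$ remains the minimax order when $\sigma m^{3/2}\ge1$.

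To see this, we use the projections of \cite{hannan}. Let $\mathcal F_s$ be the past of $\xi$ up to time $s$, let $\pi_s=\E[\cdot\mid\mathcal F_s]-\E[\cdot\mid\mathcal F_{s-1}]$, and put $p_k=\|\pi_0v^TX_k\|_{L^2}$ for a unit vector $v$. Then $\sum_kp_k^2\le1$ and $\sum_{k>l+m}p_k^2\le\nu(l)^2$. Since $\nu$ is nonincreasing, Cauchy--Schwarz on the blocks $(2^jm,2^{j+1}m]$ gives $\sum_{k>2m}\sqrt k\,p_k\le C$. The martingale differences $\sum_k\pi_sv^TX_{s+k}$ have variance $v^T\Sigma v$. Hence
\begin{align*}
\Big\|\sum_ta_tv^TX_t\Big\|_{L^2}&\le\sigma\|a\|+\sum_kp_k\min\{k\|\nabla a\|,2\|a\|\}\\
&\le\sigma\|a\|+Cm^{3/2}\|\nabla a\|+C(\|a\|\|\nabla a\|)^{1/2}.
\end{align*}
This adds $1/L$ to $\omega_L$, and the proof above applies.
\end{remark}

We now find the exact constant when $R_2$ dominates. The constant comes from
\[
\Big(\frac1{2\pi}\int_\R\frac{d\lambda}{\sigma^2+\gamma^2\lambda^2}\Big)^{-1}=2\sigma\gamma ,
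\]
which has the form of Kolmogorov's interpolation error \citep{rozanov}.

\begin{theorem}\label{thm:const}
Let $N\to\infty$, with parameters satisfying \eqref{range} and
\[
m\to\infty,\qquad \delta\to0,\qquad \sigma^2/m\to0,\qquad R_2\to\infty,\qquad R_1+R_3=o(R_2).
\]
Put
\[
r^2=\frac{2\sigma\gamma}{\delta^2}\sim\frac{\sigma m^{3/2}}{\sqrt3\,\delta^2},\qquad 
\mathcal R_N(A)=\inf_{\hat T}\sup_\Theta\E\min\Big\{\frac{(\hat T-T^*)^2}{r^2},A\Big\}.
\]
Then, for every $A>0$ and a standard normal variable $U$,
\[
\E\min\{U^2,A\}\le\liminf_N\mathcal R_N(A)\le\limsup_N\mathcal R_N(A)\le1 .
\]
In particular, both limits tend to $1$ as $A\to\infty$.
\end{theorem}

For example, the conditions hold if $\sigma=1$, $1\ll m\ll N^{2/3}$ and $m^{-3/4}\ll\delta\ll1$.

\begin{proof}
Let $L=\gamma/\sigma$. The assumptions give $r\to\infty$, $m=o(L)$, $r=o(L)$ and $L=o(N)$. Note that $\sigma^2L=\gamma^2/L=\delta^2r^2/2$. Fix $\epsilon\in(0,1/4)$.

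\emph{Upper bound.} By approximating $e^{-|x|}$, choose a compactly supported $C^2$ function $\varphi$, equal to one near zero, with $\int(\varphi^2+\varphi'^2)\le2(1+\epsilon)$. Put $a^s_t=\varphi((t-s)/L)$.

Choose integers $n$ with $r=o(n)$ and $n=o(L)$. Theorem \ref{thm:upper} gives a pilot estimator within $n$ of $T^*$ with probability tending to one. This and all following statements are uniform over $\Theta$. Round the pilot to the nearest multiple $s$ of $n$, and define
\[
\hat T=s+\sum_{t>s}a_t^s-\frac{\hat\Delta^T}{\|\hat\Delta\|^2}\sum_{t=1}^Na_t^s(Y_t-\hat\mu),
\]
with $\hat T=s$ if $\hat\Delta=0$. With probability tending to one, $|s-T^*|\le2n$. Then $a^s$ is supported in $[1,N]$ and equals one between $s$ and $T^*$, so that
\[
\hat T-T^*=-\frac{\hat\Delta^T}{\|\hat\Delta\|^2}\Big\{\sum_ta^s_tX_t+(\mu-\hat\mu)\sum_ta^s_t+(\Delta-\hat\Delta)\sum_{t>T^*}a_t^s\Big\}.
\]
Since $L=o(N)$, we have $L\omega_{L_0}=o(\delta r)$. So the last two terms in braces are $o_P(\delta r)$, and $\hat\Delta-\Delta=o_P(\delta)$.

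At most five multiples $s$ of $n$ satisfy $|s-T^*|\le2n$. For each of them, $\|a^s-a^{T^*}\|=o(L^{1/2})$ and $\|\nabla(a^s-a^{T^*})\|=o(L^{-1/2})$. By Lemma \ref{lem:var}, we may therefore replace $a^s$ by $a=a^{T^*}$ at a cost of $o_P(\delta r)$. Next,
\[
\|a\|^2\sim L\int\varphi^2,\qquad \|\nabla a\|^2\sim L^{-1}\int\varphi'^2,\qquad \|\nabla^2a\|^2=O(L^{-3}).
\]
As $m\to\infty$ and $m=o(L)$, Lemma \ref{lem:var} bounds the variance of $\sum_ta_tv^TX_t$ by $(1+\epsilon+o(1))\delta^2r^2$ for every unit vector $v$. Consequently,
\[
\hat T-T^*=-\|\Delta\|^{-2}\Delta^T\sum_ta_tX_t+o_P(r),
\]
and the first term has variance at most $(1+\epsilon+o(1))r^2$. The loss is bounded and Lipschitz, so $\limsup_N\mathcal R_N(A)\le1+\epsilon$.

\emph{Lower bound.} We apply Lemma \ref{lem:hide} with $b=\min\{\lceil r\rceil,q\}$, $\rho=\epsilon/(\delta^2b)$ and
\[
f=\sigma^2F_q+(1-3\epsilon)\vartheta^2+\epsilon(1-F_{q+1})\,bF_b,\qquad \vartheta(\lambda)=\gamma^{-1}\sum_jj\sin(j\lambda),
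\]
where $j$ runs as in Proposition \ref{prop:fr}. The polynomial $\vartheta^2$ has degree $m$ and $\langle\vartheta^2\rangle=1$. Since $\sigma^2/q\to0$, condition \eqref{budget} holds for large $N$. Since $\delta\to0$, we have $\rho r\to\infty$.

Fix $B>0$, and let $T^*=t_0+u$, where $t_0=\lfloor N/2\rfloor$ and $u$ is uniform on the integers in $(0,Br]$. We give the estimator $e'$ and the sequence $Z_t$ for all $t\in\Z$. The latter is equivalent to $G+h_u$, where
\[
h_u=\delta\{H_b(\cdot-t_0-u)-H_b(\cdot-t_0)\}.
\]
We claim that
\begin{equation}\label{lan}
\limsup_Nr^2\cI(h_1)\le(1-3\epsilon)^{-1/2},\qquad \max_{1\le u\le Br}\cI(h_u-uh_1)\to0 .
\end{equation}

We have $r^2\cI(h_1)=2\sigma\gamma\langle F_b^2/f\rangle$. For $|\lambda|>\pi/m$, we have $f\ge c\epsilon bF_b$, so these frequencies contribute at most
\[
C_\epsilon\,\delta^2r^2/b^2\le C_\epsilon(\delta^2+\sigma/\sqrt m)\to0 .
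\]
For $|\lambda|\le\pi/m$, substitute $\lambda=y/L$. The contribution is at most
\[
\frac1\pi\int_{|y|\le\pi L/m}\frac{\sigma^2}{f(y/L)}\,dy .
\]
On this range $|\vartheta(\lambda)|\ge2\gamma|\lambda|/\pi$ and $F_q\ge4/\pi^2$, so the integrand is at most $C/(1+y^2)$. For fixed $y$, its upper limit is at most $\{1+(1-3\epsilon)y^2\}^{-1}$, because $m=o(L)$. The reverse Fatou lemma gives the first part of \eqref{lan}. For the second part, the same integrands are multiplied by
\[
r^{-2}|D_u(\lambda)-u|^2\le B^2\min\{4,B^2r^2\lambda^2\}.
\]
This bound tends to zero at $\lambda=y/L$, since $r=o(L)$. Dominated convergence completes the proof of \eqref{lan}.

By \eqref{lan} and Proposition \ref{prop:cm}, we may replace $G+h_u$ by $G+uh_1$ at a cost of $o(1)$ in total variation. The new model has a sufficient statistic with law $\mathcal N(u/r,1/(r^2\cI(h_1)))$. Put $\beta=(1-3\epsilon)^{-1/2}+\epsilon$. For large $N$, this model can be simulated from one observation with law $\mathcal N(u/r,1/\beta)$.

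Thus, for each value $e$ of the revealed Poisson sequence, $(\hat T-t_0)/r$ defines a randomized estimator of $x$ in the model $\mathcal N(x,1/\beta)$. Let $\varrho_e(x)$ be its risk under the truncated squared loss. By \eqref{mecke}, the Bayes risk of $\hat T$ is
\[
\E\sum_{1\le u\le Br}\frac{e_{t_0+u}}{\rho\lfloor Br\rfloor}\,\varrho_e(u/r)+o(1).
\]
The functions $\varrho_e$ are bounded by $A$, and are Lipschitz with a constant depending only on $A$ and $\beta$. Since $\rho r\to\infty$, the total weight that this sum gives to any fixed subinterval of $[0,B]$ converges in $L^1$ to its length divided by $B$. Using a fine partition of $[0,B]$, we see that the Bayes risk equals $\E B^{-1}\int_0^B\varrho_e(x)\,dx+o(1)$.

So $\liminf_N\mathcal R_N(A)$ is at least the Bayes risk of the normal location model under the uniform prior on $[0,B]$. As $B\to\infty$, that risk tends to $\E\min\{U^2/\beta,A\}$. Indeed, the posterior approaches a normal law with variance $1/\beta$ in mean total variation, and the loss is symmetric and increasing in the absolute error. Letting $\epsilon\to0$ completes the proof.
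\end{proof}

\section{Algorithm}\label{sec:alg}

In this section, the noise $X$ is itself $m$-dependent. This covers finite-order filters in \eqref{model}, after enlarging $m$. We give an estimator that learns both the amount of smoothing and the best direction from the two ends of the sample. It does not invert an estimate of $\Sigma$.

Fix $\epsilon\in(0,1)$. Let $\eta=\epsilon/100$ and $n_0=\lfloor\kappa N/8\rfloor$. Let $\zeta\in(0,\kappa/16]$ be a small constant, chosen in the proof in terms of $d,\kappa,\epsilon$. Define the integer intervals
\[
S_0=(n_0,2n_0],\qquad S_1=(N-2n_0,N-n_0],\qquad S=[\kappa N-n_0,(1-\kappa)N+n_0].
\]
\begin{enumerate}
\item Consider triples $(L,x,\ell)$, where $L\in[1,\zeta N]$ and $x\in[1/(64L),1/16]$ are integer powers of two, and $\ell:\R^d\to\R$ is affine. Call a triple \emph{admissible} if
\[
\#\{s\in S_i:|\ell(\bar Y_L(s))-i|>x\}\le\eta n_0\qquad\text{for }i=0,1 .
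\]
\item Choose an admissible triple with the smallest product $Lx$, by a measurable rule that uses only the data of Step 1. If there is none, return $\lfloor N/2\rfloor$.
\item Return an integer $\hat T\in[\kappa N,(1-\kappa)N]$ that minimizes over $k$ the count
\[
\#\{s\in S:|\ell(\bar Y_L(s))-H_L(s-k)|>x\}.
\]
\end{enumerate}

\begin{theorem}\label{thm:adapt}
There are $\zeta,N_0,C_\epsilon$, depending only on $d,\kappa,\epsilon$, for which the following holds. Let $N\ge N_0$ and $T^*\in[\kappa N,(1-\kappa)N]$. Let $X$ be centered, strictly stationary and $m$-dependent, with finite variances and $1\le m\le N/\log N$. For any $v\in\R^d$ with $\Var(v^TX_0)\le1$ and $v^T\Delta\ne0$, let $R(v)$ be given by \eqref{rate} with $\sigma^2=v^T\Sigma v$ and $\delta=|v^T\Delta|$. Then
\[
\P\big(|\hat T-T^*|>C_\epsilon R(v)\big)\le\epsilon .
\]
\end{theorem}

\begin{proof}
\emph{The frequencies in Step 1 are accurate.} For fixed $L$ and $i$, split the vectors $\bar Y_L(s)$, $s\in S_i$, by the residue of $s$ modulo $m+2L$. Each class is an independent and identically distributed sample. By Proposition \ref{prop:vc} and convexity, the largest difference between a frequency in Step 1 and the corresponding probability has fourth moment at most $C(m+2L)^2/N^2$. Summing over $L$ and $i$, some such difference exceeds $\eta$ with probability at most
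\[
C\eta^{-4}(\zeta^2+1/\log N).
\]
Choose $\zeta$ and $N_0$ so that this is at most $\eta$, and so that $\zeta N\ge1$ and $m<n_0$. Outside this event, every admissible triple, regarded as fixed, satisfies
\begin{equation}\label{general}
\P\big(|\ell(\mu+i\Delta+\bar X_L(0))-i|>x\big)\le2\eta,\qquad i=0,1 .
\end{equation}

\emph{A good triple is admissible.} Write $R=R(v)$, and let $A\ge1$ be a large constant. If $AR>\zeta N$, the conclusion is trivial. Otherwise, let $L$ be the largest power of two not exceeding $\min\{\zeta N,\max(m^{3/2}/\sigma,AR,1)\}$. Then $L\ge AR/2$. Since $\sigma^2\le m+1$, the calculation \eqref{Lomega} gives $L\omega_L\le C_\zeta\sqrt A\,\delta R$.

Take $\ell(y)=v^T(y-\mu)/v^T\Delta$. By Lemma \ref{lem:var}, applied to the scalar sequence $v^TX$, the variable $\ell(\bar Y_L(s))-i$ has $L^2$ norm at most $C\omega_L/\delta$ for $s\in S_i$. With this $C$, let $x$ be the smallest power of two that is at least $\max\{1/(64L),C\omega_L/(\eta\delta)\}$. As $\omega_L/\delta\le2C_\zeta/\sqrt A$, we can fix $A$ so that $x\le1/16$.

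By Chebyshev's inequality, each of the two frequencies has mean at most $\eta^2$. So this triple is admissible with probability at least $1-2\eta$. In that case, the triple chosen in Step 2 satisfies
\begin{equation}\label{chosen}
Lx\le\max\{1/64,\,C_\epsilon R\}.
\end{equation}

\emph{The chosen triple locates the change.} Steps 1 and 2 use only the first and last $3n_0$ observations. Step 3 uses only observations in $[6n_0,N-6n_0]$, which are independent of these. Condition on the former, and suppose that the chosen triple satisfies \eqref{general}.

Let $\mathcal B$ be the set of $s$ such that $|\ell(\mu+i\Delta+\bar X_L(s))-i|>x$ for $i=0$ or $i=1$. On $S$, its indicator has the law of a stationary sequence with mean at most $4\eta$. Since $\ell$ is affine and $0\le H_L\le1$,
\[
|\ell(\bar Y_L(s))-H_L(s-T^*)|\le x\qquad\text{for }s\in S\setminus\mathcal B .
\]

Suppose that $u=|\hat T-T^*|>16Lx$, and take $J\subseteq S$ as in \eqref{J}. Let $J'$ be the set of $s\in J$ where the two ramps differ by more than $2x$. They never differ by more than $\min\{1,u/L\}$, so \eqref{J} gives
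\[
u\le|J'|\min\{1,u/L\}+2x(u+2L)\le|J'|\min\{1,u/L\}+u/2 .
\]
Hence $|J'|\ge\max\{u,L\}/2\ge|J|/6$. On $J$, the count in Step 3 is at least $|J'|-|\mathcal B\cap J|$ for $k=\hat T$, and at most $|\mathcal B\cap J|$ for $k=T^*$. Outside $J$, the two counts agree. Minimality therefore forces $|\mathcal B\cap J|\ge|J|/12$. By Proposition \ref{prop:max}, this has probability at most $96\eta$.

Thus, with probability at least $1-99\eta$, both \eqref{chosen} and $u\le16Lx$ hold. Since $u$ is an integer, it follows that $u\le16C_\epsilon R$.
\end{proof}

\begin{remark}
A singular $\Sigma$ can be an advantage. Fix an $m$-dependent noise and a jump $\Delta$ outside the range of $\Sigma$. There is then a permitted $v$ with $\Sigma v=0$ and $v^T\Delta\neq0$, so $R(v)\to0$. For all large $N$, the algorithm returns $T^*$ exactly with probability at least $1-\epsilon$.
\end{remark}

\section{Application}\label{sec:app}

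We compare these limits with the CUSUM estimator. Let $d=1$, and let $\tilde T$ be any maximizer of $|U_k|$ over $1\le k\le N$, where
\[
U_k=\sum_{t=1}^kY_t-\frac kN\sum_{t=1}^NY_t .
\]
In one dimension, division by a positive estimate of $\Sigma$ does not move the maximizer. So this covers both estimators in Theorem 3.2 of \cite{samanta}, evaluated on the grid $k/N$. The next lower bound does not depend on $\sigma$.

\begin{theorem}\label{thm:cusum}
Assume \eqref{range}, $d=1$ and $m\le N/16$. Then
\[
\sup_\Theta\P\big(|\tilde T-T^*|\ge c\min\{N,m/\delta^2\}\big)\ge c .
\]
\end{theorem}

\begin{proof}
Let $r=\min\{\lfloor N/16\rfloor,\lfloor q/\delta^2\rfloor\}$, so that $r\ge q$. Let the $e_s$ be independent Poisson variables with mean $1/(50r)$, and put
\[
V_t=\frac{5\delta r}{q}\sum_se_s\,(q-|t-s|)_+,\qquad X_t=V_t-V_{t-1}.
\]
Then $X$ is centered and $(2q-1)$-dependent, with variance $\delta^2r/q\le1$ and long-run variance zero. Take $\mu=0$, $\Delta=-\delta$ and $T^*=\lfloor N/2\rfloor$.

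With probability at least $c$, there is no Poisson point in $[-q,q]$, $[N-q,N+q]$ or $[T^*-2r,T^*+2r]$, and there is a point $s\in(T^*+2r,T^*+3r]$. On this event $V_0=V_N=0$, and so
\[
U_k=\frac{\delta}{N}\min\{k,T^*\}\,(N-\max\{k,T^*\})+V_k\ge0 .
\]
The first term is $\delta$-Lipschitz in $k$. If $|k-T^*|\le r$, then $V_k=0$ and $|s-k|\le4r$, while $V_s\ge5\delta r$. Thus $U_s>U_k$, and hence $|\tilde T-T^*|>r$.
\end{proof}

Table \ref{tab} lists some cases of Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:cusum}. In its third row, the CUSUM estimator of $T^*/N$ is not uniformly consistent, although uniformly consistent estimation is possible as soon as $\delta N^{3/2}\to\infty$.

\begin{table}[htbp]
\centering
\caption{Orders of the worst-case error in probability, for $d=1$ and $m\le N/16$.}\label{tab}
\begin{tabular}{lcc}
\toprule
parameters & best possible & CUSUM, at least\\
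\midrule
$\sigma,\delta>0$ fixed, $m\le N^{2/3}$ & $m^{3/4}$ & $m$\\
$\sigma,\delta>0$ fixed, $m\ge N^{2/3}$ & $m^{3/2}/\sqrt N$ & $m$\\
$\sigma=0$, $m$ fixed, $N^{-3/2}\le\delta\le N^{-1/2}$ & $1/(\delta\sqrt N)$ & $N$\\
$\sigma^2=m$ & $\min\{N,m/\delta^2\}$ & $\min\{N,m/\delta^2\}$\\
\bottomrule
\end{tabular}
\end{table}

The same theorems show how large $m$ may be. Under \eqref{range} and for fixed $\delta$, we have $R=o(N)$ exactly when $m=o(N)$. This is therefore necessary and sufficient for uniformly consistent estimation of $T^*/N$. The order $N^{1/4}$ is not a barrier for this purpose.

\section{Conclusion}

This work has identified the best possible accuracy of change-point estimation for the linear processes of Definition \ref{def:class}. Under \eqref{range} and for $R\ge1$, Theorems \ref{thm:lower} and \ref{thm:upper} show that it has order $R$, so the long-run variance alone does not determine it. Theorem \ref{thm:const} gives the exact constant of the term $R_2$ under its stated conditions. Theorem \ref{thm:adapt} attains the order $R$ in the best direction for $m$-dependent noise, and Theorem \ref{thm:cusum} shows that the CUSUM estimator can miss it by a power of $m$.

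Some questions remain. Our bounds are in probability or for truncated loss, and they concern one change in a fixed dimension. The lower bound for the exact constant needs $\delta\to0$, because for a fixed jump the Poisson component uses a fixed share of the variance. We do not know the constant in that case. Finally, the proof of Theorem \ref{thm:adapt} uses exact independence between distant parts of the sample, and we have not extended it to filters of infinite order.

\end{document}
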